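# Complexity of edit distance approximation: the price of reaching one half

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the time needed to find a string within edit distance $n/2-k$ of an optimal solution, when solutions are $n$-bit strings with a polynomial-time computable score. Fleming, Kolokolova and Nizamee showed that for $k=n^\epsilon$ this is NP-hard for satisfiability and for alignment problems, while distance $n/2+1$ is trivial. We show that distance $n/2$ can be reached deterministically in time $2^{O((\log n/\log\log n)^2)}$ times a polynomial in the input size. For circuit satisfiability this exponent is optimal up to a constant factor, assuming the Exponential Time Hypothesis (ETH). For $\log n\le k\le n/4$ we obtain the exponent $O(k\log(n/k))$. Under ETH and mild regularity conditions on $k(n)$, this is optimal for CNF satisfiability, and for finding the fertile words of an IBM Model 3 Viterbi alignment with two possible fertilities per word. In particular, NP-hardness for binary solutions cannot be extended to distance $n/2-n^{o(1)}$ unless NP has subexponential algorithms. The bounds at $n/2$ rest on an unconditional result: the least number of $n$-bit strings left out by an edit distance ball of radius $n/2$ is $2^{\Theta((\log n/\log\log n)^2)}$.

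**Keywords** Structure approximation · Edit distance · Viterbi alignment · Lower bounds · Exponential Time Hypothesis

## 1 Introduction

When the best alignment of two sentences is too hard to compute, one may settle for an alignment that looks like the best one. This is the setting of *structure approximation* (Hamilton et al. 2007), in which an output is judged by its distance from an optimal solution. For sentences a natural distance is the edit distance $d_E$, the least number of insertions, deletions and replacements turning one string into another.

Fleming et al. (2015) proved that edit distance $n/2-n^\epsilon$ cannot be achieved in polynomial time unless P = NP, for any constant $\epsilon>0$. Their results cover satisfying assignments, vertex covers, phrase boundaries in phrase-to-word alignment, and fertilities in IBM Model 3. They extend the Hamming distance bounds of Sheldon and Young (2013).

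For Hamming distance $d_H$, more is true. Sheldon and Young showed that the universal NP verifier is NP-hard to approximate even within $n/2+O(\sqrt{n\log n})$. This cannot carry over to edit distance. The alternating string $y=0101\ldots$ is within two edits of its complement, so every $x\in\{0,1\}^n$ satisfies
$$d_E(x,y)\le\min\{d_H(x,y),\ n-d_H(x,y)+2\}\le n/2+1 .$$

In this paper we look at the range between $n/2-n^\epsilon$ and $n/2+1$. Assuming ETH, polynomial time already fails at $n/2$ for circuit satisfiability, whereas NP-hardness requires a gap of $n^{\Omega(1)}$.

### 1.1 Our results

All algorithms are deterministic, logarithms are binary, and $k\ge 0$ is an integer. Put
$$L(n)=(\log n/\log\log n)^2 .$$
Let $\mathrm{Far}(n,k)$ be the minimum, over strings $y$ of any length, of the number of $x\in\{0,1\}^n$ with $d_E(x,y)>n/2-k$. We prove that, for every fixed $\epsilon>0$,
$$\log \mathrm{Far}(n,k)=\begin{cases}\Theta(L(n))&\text{if } 0\le k\le(\log n)^{1-\epsilon},\\ \Theta(k\log(n/k))&\text{if }\log n\le k\le n/4.\end{cases}\tag{1}$$

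The upper bound comes from a string, constructible in polynomial time, that is close to every string with many runs. It gives an approximation algorithm with these exponents for all problems with binary solutions and polynomial-time scores (Theorem 2). Consequently, for such problems the term $n^\epsilon$ in the NP-hardness results of Fleming et al. cannot be replaced by $n^{o(1)}$ unless ETH fails (Corollary 1).

The lower bound finds, for every $y$, a large and simply described family of strings far from $y$. From it we deduce that, under ETH, the exponent $L(n)$ is optimal for circuit satisfiability at distance $n/2$ (Theorem 4).

Finally, for every regularly growing unbounded $k(n)\le n/4$, we show that ETH rules out the exponent $o(k\log(n/k))$ for CNF satisfiability and for Viterbi alignment (Theorem 5). Table 1 summarizes the tight cases.

**Table 1** Complexity of edit distance approximation, up to polynomial factors

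| Distance | Time | Optimal under ETH for |
|---|---|---|
| $n/2+1$ | polynomial | |
| $n/2-k$, $\ 0\le k\le(\log n)^{1-\epsilon}$ | $2^{O(L(n))}$ | circuit satisfiability |
| $n/2-k$, $\ \log n\le k\le n/4$ | $2^{O(k\log(n/k))}$ | CNF-SAT, two-valued Viterbi3 (regular $k$) |

## 2 Binary solutions and edit distance

A *binary problem* assigns to each instance a length $n$, at most the size of the instance, and a polynomial-time computable score on $\{0,1\}^n$. To approximate it within distance $t$ is to output one string, of any length, within edit distance $t$ of a string of maximum score. Satisfiability of formulas and circuits, and VertexCover, are binary problems. So is phrase alignment when a solution is the string of phrase boundaries, since the best alignment with given boundaries is found by bipartite matching.

In Viterbi alignment for IBM Model 3 (Brown et al. 1993), or *Viterbi3*, each French word is aligned with one English word or with a null word. The number of French words aligned with an English word is its *fertility*. The probability to be maximized is a product of factors for the fertilities and for the individual links.

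Call an instance *two-valued* if each English word has at most one permitted non-zero fertility, as in the reduction of Fleming et al. (2015). Its solution is the binary string marking the English words of non-zero fertility. This string determines all fertilities, so its score is again computed by matching.

ETH states that for some $\delta>0$, 3SAT on $N$ variables cannot be solved in time $O(2^{\delta N})$ (Impagliazzo et al. 2001).

### 2.1 Edit distance in terms of runs

For a binary string $y$, write $y(p,q]=y_{p+1}\ldots y_q$. Let $H(p)$ be the number of ones minus the number of zeros in $y(0,p]$. Let $\#_\beta(w)$ count the symbols $\beta$ in $w$, and let $\mathrm{mn}(w)=\min\{\#_0(w),\#_1(w)\}$. Note that $\mathrm{mn}(vw)\ge \mathrm{mn}(v)+\mathrm{mn}(w)$.

A *run* is a maximal constant substring. Let the runs of $x$ be $x(p_i,p_{i+1}]$ for $0\le i\le r$, where $p_0=0$ and $p_{r+1}=n$. The sign $\sigma_i$ is $+1$ for a run of ones and $-1$ for a run of zeros.

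A *shift sequence* is a sequence of integers $s_0=0,s_1,\dots,s_{r+1}=|y|-n$ such that $p_i+s_i$ is non-decreasing. It gives run $i$ the piece $y(p_i+s_i,\,p_{i+1}+s_{i+1}]$. We say that this run *moves* from $s_i$ to $s_{i+1}$ and *saves*
$$g_i=\tfrac12\Big(\sigma_i\big(H(p_{i+1}+s_{i+1})-H(p_i+s_i)\big)-|s_{i+1}-s_i|\Big).\tag{2}$$

**Lemma 1** *(a) Some shift sequence satisfies $d_E(x,y)\ge n/2-\sum_i g_i$.*

*(b) If no piece of a shift sequence contains more copies of its run's symbol than the run itself, then $d_E(x,y)\le n/2-\sum_i g_i$.*

*Proof* The distance $d_E(x,y)$ is the minimum, over shift sequences, of the sum of the distances from the runs to their pieces. For a run $\beta^a$ and a piece $w$ we have
$$d_E(\beta^a,w)=\max\{a,|w|\}-\min\{a,\#_\beta(w)\}$$
(Ruth and Lladser 2021, Lemma 3.3). For run $i$, direct substitution gives $\max\{a,|w|\}-\#_\beta(w)=a/2-g_i$. Both parts follow by summing. □

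## 3 Structure approximability

We will build a string in which any two places look different at many scales. The boundaries between runs of $x$ then see different surroundings, and small shifts turn these differences into savings. A useful difference may be far from the boundaries, so the string must also allow long shifts at a low cost.

### 3.1 The construction

Let $n$ be large, and fix an integer $J$ with $2\le J\le\frac14\log\log n$. Set $Q=2^J$, $K=5000J$ and $\Sigma=\{1,\dots,Q\}^J$. The elements of $\Sigma$ are called *letters*.

**Lemma 2** *There are maps $\ell_1,\dots,\ell_K:\Sigma\to\{0,\dots,Q-1\}$, computable in time polynomial in $n$, with the following property. For all letters $a,b,b'$ with $a\ne b$, at least $K/32$ indices $i$ satisfy $\ell_i(b)>\ell_i(a)$ and $\ell_i(b')\ge\ell_i(a)$.*

*Proof* Choose words $c_{t,v}\in\{0,1\}^K$, for $1\le t\le J$ and $1\le v\le Q$, such that any four of them show each of the 16 bit patterns in at least $K/32$ coordinates. By Hoeffding's inequality, random words fail with probability at most $16(JQ)^4e^{-K/512}<1$. The table has $JQK=O(\log n)$ bits, so exhaustive search finds one.

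Let $\ell_i(a)$ have binary digits $c_{1,a_1}(i),\dots,c_{J,a_J}(i)$, most significant first. If $t$ is the first index with $a_t\ne b_t$, then $c_{t,a_t}(i)=0$ and $c_{t,b_t}(i)=1$ imply $\ell_i(b)>\ell_i(a)$. If $b'\ne a$, impose the corresponding condition for $b'$ too. These conditions involve at most four words. They are consistent, because zeros are required only of words selected by $a$, and ones only of other words. □

A *gadget* of height $h$ and value $\ell\in\{0,\dots,Q-1\}$ is the palindrome
$$1^{\ell h}\,0^h\,1^{(Q-1-\ell)h}\ \ 1^{(Q-1-\ell)h}\,0^h\,1^{\ell h}.$$
Its two *halves* have the same form, with values $\ell$ and $Q-1-\ell$. A letter $a$ is written *at level $j$* as $K$ gadgets of height $4^j$, with values $\ell_1(a),\dots,\ell_K(a)$.

A *data word* $D$ consists of $2^{J-j}$ letters written at level $j$, for $j=1,\dots,J$ in this order. The number $m=|D|+8$ and the word $D'=0^{\#_1(D)}1^{\#_0(D)}$ do not depend on the letters. A *block* is a string
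$$1001\;D\;10\;1^m\;01\quad 1001\;D'\;01\;0^m\;10 .\tag{3}$$
Its length is $B=4m=2^{O(J)}$.

Let $W$ be the least multiple of $Q$ with $W\ge 8\log n/J^3$. Then $KW=O(\log n/J^2+B)$.

**Lemma 3** *One can construct in polynomial time a string $Y$ of $2n$ blocks with the following property. Let $p<q\le nB$ be non-negative multiples of $B$. For at least half of the pairs $(j,t)$ with $1\le j\le J$ and $1\le t\le W$, the $t$-th level $j$ letter after position $p$ differs from the $t$-th level $j$ letter after position $q$.*

*Proof* Choose the letters at random from left to right. For fixed $p,q$, each comparison is decided by its later letter, and these later letters occupy distinct places. Hence the comparisons are independent, and each finds equal letters with probability $2^{-J^2}$. At least half of them do so with probability at most
$$2^{JW}2^{-J^3W/2}\le 2^{-J^3W/4}\le n^{-2}.$$
There are fewer than $n^2$ pairs $p,q$. After any prefix has been fixed, the failure probability of a pair is a binomial tail. Since $|\Sigma|\le n$, the method of conditional expectations finds $Y$ in polynomial time. □

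Our string is $y=Y(0,n]$. For the rest of Sect. 3, $H$ refers to $Y$. We need three facts about it.

- Blocks are balanced, so $H$ vanishes at multiples of $B$.
- The sum of $H$ over a block does not depend on the letters, because gadgets are palindromes of fixed composition.
- We have $-m\le H\le 2m$. The upper bound, and the lower bound in the first and last $m$ positions of a block, follow from balance. Between these, $H\ge0$, since $H(m-2)\ge 0$ and the next $m$ symbols are ones.

### 3.2 Strings with many runs

We treat separately the runs that are out of step with the blocks and those that are in step.

**Lemma 4** *Let $x\in\{0,1\}^n$ have $\rho$ runs. Suppose that $\nu$ of them, not counting the first and the last, have length not divisible by $B$. Then*
$$d_E(x,y)\le n/2+5B\sqrt\rho-\nu/(3B).$$

*Proof* We first show that for each symbol $\beta$ and each $e\not\equiv0\pmod B$, there is a residue $a$ such that $Y_{i-1}Y_i=\beta\bar\beta$ and $Y_{i+e}=\beta$ whenever $i\equiv a \pmod B$.

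For $\beta=1$, use the ones in positions $m-1,\dots,2m-2$ of (3). The residues $a=m-2,\ 4m,\ 3m-1,\ 2m-1$ handle $e$ in the intervals
$$[1,m],\quad [m-1,2m-2],\quad [2m,3m-1],\quad [3m,4m-1],$$
respectively. The residue $a=2$ handles $e=2m-1$. For $\beta=0$, add $2m$ to the first four residues and use $a=4$ for $e=2m-1$.

Let $T=\lceil\sqrt\rho\,\rceil$, choose $s$ uniformly from $\{0,\dots,TB-1\}$, and put $y^s=Y(s,s+n]$. Then $d_E(y,y^s)\le 2TB\le4B\sqrt\rho$, and
$$d_H(x,y^s)=\frac n2-\frac12\sum_i\sigma_i\big(H(p_{i+1}+s)-H(p_i+s)\big).$$
Any $TB$ consecutive positions consist of $T-1$ whole blocks and $B$ other positions. So two sums of $H$ over such intervals differ by at most $3mB\le B^2$. Therefore the mean of $d_H(x,y^s)$ is at most $n/2+\rho B/(2T)\le n/2+B\sqrt\rho$.

Consider one of the $\nu$ runs, say $1^e$, together with its two neighbouring symbols. With probability at least $1/B$, this window $01^e0$ faces a word $10v1$ in $y^s$. Their Hamming distance is $3+\#_0(v)$. Their edit distance is at most $2+\#_0(v)$: delete the first $1$, replace the zeros of $v$, and append $0$.

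Grouping runs by their index modulo 3, we find at least $\nu/3$ such windows that are disjoint. Thus the mean of $d_E(x,y^s)$ is at most $n/2+B\sqrt\rho-\nu/(3B)$, and the triangle inequality finishes the proof. □

**Lemma 5** *Let $x'$ have length $n'\le nB$ and $\rho\ge4096KW$ runs, all of length divisible by $B$. Then $d_E(x',Y(0,n'])\le n'/2-\rho/256$.*

*Proof* We construct a shift sequence from $0$ to $0$ in which every run moves by at most $m$. A run of length $z\ge4m$ then gets a non-empty piece with at most $(z+m+3m)/2\le z$ copies of either symbol. So Lemma 1(b) applies, and it suffices to save $\rho/256$ in total.

Call $s\ge0$ a *checkpoint* if it is not strictly inside a half of a gadget. Then $H(p+s)=H(s)$ for every run boundary $p$, and a run that stays at a checkpoint saves $0$. We use three kinds of moves. Runs that are not mentioned stay where they are.

*Plain moves.* Let $s,t$ be checkpoints with $|t-s|\le m$, and let $v$ be the substring of $Y$ between them. By (2), one of any two consecutive runs can move from $s$ to $t$ and save $-\mathrm{mn}(v)$.

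*Crossing a gadget.* Consider a half of height $h$ that starts at checkpoint $c$. For a run boundary $p$, let $\ell_p$ be the value of the half starting at $p+c$. For integers $0\le i\le Q$,
$$H(p+c+ih)=H(c)+ih-2h[\ell_p<i],$$
where $[\cdot]$ is $1$ if the condition holds and $0$ otherwise. We call the shift $c+ih$ *index $i$*. A run $x'(p,q]$ of sign $\sigma$ that moves from index $i$ to index $i'$ saves
$$\sigma h\big([\ell_p<i]-[\ell_q<i']\big)-h\max\{0,\sigma(i-i')\}.\tag{4}$$

To go from index $0$ to index $Q$, take three consecutive runs with symbols $1,0,1$. To go from $Q$ to $0$, take three with symbols $0,1,0$. In both cases, let $a$ be the inner boundary where $0$ changes to $1$, and let $b$ be the other inner boundary.

If $\ell_b\ge\ell_a$, use index $\ell_a+1$ at $a$ and index $\ell_b$ at $b$. By (4) the outer runs save $0$, and the middle run saves $h-h\max\{0,\ell_a+1-\ell_b\}$. If $\ell_b<\ell_a$, use a plain move, which saves $-h$. In every case the triple saves $h\,\mathrm{sgn}(\ell_b-\ell_a)$.

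On the other half of the gadget, the same triple would save the opposite amount. Any 16 consecutive runs contain four disjoint triples of the required kind, and two of these have the same saving on the first half. Use one of the two for each half. Thus any 16 consecutive runs can cross a gadget, in either direction, with total saving $0$.

*Gaining from a gadget.* Take four consecutive runs with symbols $1,0,1,0$ and inner boundaries $b,a,b'$. Call a gadget *profitable* for them if its first half has $\ell_b>\ell_a$ and $\ell_{b'}\ge\ell_a$. In that case let the runs move through the indices
$$0\to\ell_a+1\to\ell_a+1\to\ell_a\to0 .$$
By (4) they save $0,h,0,0$, and they return to the checkpoint where they started.

We now combine these moves. Reserve the first and the last $48KW$ runs. The other runs contain at least $\rho/8$ disjoint quadruples with symbols $1,0,1,0$. Consider the $JKW$ gadgets of the first $W$ letters at each level. By Lemmas 3 and 2, at least a $\frac12\cdot\frac1{32}$ fraction of them is profitable for each quadruple. Hence some gadget is profitable for at least $\rho/512$ quadruples. Let it have level $j$ and start at $c$.

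The checkpoint $c$ lies in the first $W/2^{J-j}$ blocks. Cut each of these blocks into the following parts:

- 18 constant words, each of length at most $m$;
- the gadgets of level at least $j$, of which there are fewer than $2K2^{J-j}$;
- one word formed by all gadgets of level less than $j$, which has $\sum_{i<j}2^{J-i}\cdot 2K4^i<2K2^{J+j}$ zeros.

There are at most $3KW$ parts between $0$ and $c$. The first $48KW$ runs therefore suffice to move from $0$ to $c$, using gadget crossings for parts of the second kind and plain moves for the rest. They lose at most $(W/2^{J-j})\cdot2K2^{J+j}=2KW4^j$. The profitable quadruples then save $4^j$ each, and the last $48KW$ runs return to $0$ with the same bound on their loss. The total saving is at least
$$4^j\,(\rho/512-4KW)\ge 4^j\rho/1024\ge\rho/256. \qquad □$$

**Theorem 1** *Every $x\in\{0,1\}^n$ with $\rho$ runs satisfies $d_E(x,y)\le n/2+5B\sqrt\rho$. If $\rho\ge4096KW$, then*
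$$d_E(x,y)\le n/2+5B\sqrt\rho-\frac{\rho}{6000B^2}.$$

*Proof* Lemma 4 gives the first claim, and also the second when $\nu>\rho/(2000B)$. Otherwise, lengthen each run of $x$ to the least possible multiple of $B$. This adds $t\le(\nu+2)B\le\rho/2000+2B$ symbols. By Lemma 5 and the triangle inequality,
$$d_E(x,y)\le 2t+(n+t)/2-\rho/256\le n/2+5B-\rho/400,$$
which is stronger than required. □

### 3.3 The approximation algorithm

**Theorem 2** *Let $0\le k\le n/4$. Every binary problem can be approximated within edit distance $n/2-k$ in time $2^{O(k\log(n/k)+\log^2n)}$ times a polynomial in the input size. If $k\le(\log n)^{1-\epsilon}$ for a fixed $\epsilon\in(0,1)$, the first factor can be replaced by $2^{O(L(n))}$.*

*Proof* Let $\rho_0=C(KW+B^6+kB^2)$. Choose the constant $C\ge4096$ so that all $\rho\ge\rho_0$ satisfy
$$\rho/(6000B^2)\ge10B\sqrt\rho+2k+1 .$$
Let $X$ be the set of $n$-bit strings with at most $\rho_0$ runs, and put $t=\lceil5B\sqrt{\rho_0}\,\rceil+k$. By Theorem 1, strings in $X$ are within $n/2-k+t$ of $y$, and strings outside $X$ are within $n/2-k-t$ of $y$.

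Find a string $x^*$ of maximum score in $X$ by enumeration. Apply to $y$ the first $t$ operations of a shortest edit sequence from $y$ to $x^*$, or all of them if there are fewer. The result is within $n/2-k$ of $x^*$ and of every string outside $X$. One of these strings is optimal.

It remains to bound $|X|=2\sum_{i<\rho_0}\binom{n-1}{i}$. Taking $J=2$ makes $B$ constant and $\rho_0=O(k+\log n)$, which gives the first bound. For the second, take $J=\lfloor c\epsilon\log\log n\rfloor$, with a constant $c>0$ small enough that $B\le(\log n)^{\epsilon/7}$. Then $\rho_0=O(\log n/(\log\log n)^2)$, so $|X|\le 2n^{\rho_0}=2^{O(L(n))}$. □

**Corollary 1** *Suppose that approximating some binary problem within edit distance $n/2-n^{o(1)}$ is NP-hard under polynomial-time Turing reductions. Then every NP language can be decided in time $O(2^{N^\epsilon})$ on inputs of length $N$, for every $\epsilon>0$. In particular, ETH fails.*

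*Proof* Answer the queries of the reduction by Theorem 2, with $k=\lceil n^\delta\rceil$ for a sufficiently small $\delta>0$. □

## 4 Structure inapproximability

We now show that no string does substantially better than the one above. We may assume that outputs are binary, since replacing other symbols by $0$ does not increase the distance to a binary string.

### 4.1 Strings far from a given string

We describe strings by a *label* $\lambda$ and a non-empty set $S\subseteq\{1,\dots,n-1\}$. There are $2n+4$ labels, of two kinds.

1. The label is an $n$-bit string $z$ with at most two runs. Then $x_\lambda(S)$ is $z$ with the positions in $S$ flipped.
2. The label is a pair of bits $(\alpha,\beta)$. Then $x_\lambda(S)$ starts with $\alpha$ and changes symbol after each position in $S$. The smallest element of $S$ is ignored if this is needed to make the string end with $\beta$.

Given $\lambda$ and $x$, at most $n$ sets $S$ have $x_\lambda(S)=x$, and they are easy to list.

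**Lemma 6** *There is a constant $c_0\ge1$ such that the following holds for $R\ge2$ and $n\ge40R^2$. From any string $y$ one can compute, in polynomial time, a label $\lambda$ and a set $G\subseteq\{1,\dots,n-1\}$ with $|G|\ge n\,2^{-c_0R\log^2R}$, such that*
$$d_E(x_\lambda(S),y)>n/2\quad\text{for all } S\subseteq G \text{ with } 1\le|S|\le R .$$

*Proof* If some $z$ with at most two runs has $d_E(z,y)>n/2+R$, take $\lambda=z$ and $G=\{1,\dots,n-1\}$. Assume from now on that there is no such $z$. Put $\mu=|y|$ and $\Delta=\mu-n$.

*The function $H$ is small.* Lemma 1(a), applied to $0^n$ and $1^n$, gives $|H(\mu)|+|\Delta|\le2R$. For $z=0^p1^{n-p}$ with $0<p<n$ and $p\le\mu$, it gives a shift $s$ with
$$R\ge d_E(z,y)-\frac n2\ge H(p+s)-\frac{H(\mu)}2+\frac{|s|+|\Delta-s|}2\ge H(p)-R .$$
Together with the same argument for the complement of $z$, this yields $|H(p)|\le2R$. For $n\le p\le\mu$ we have $|H(p)|\le|H(\mu)|+|\Delta|$. So $|H|\le2R$ everywhere.

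*Types of positions.* Let $M=4R(R+1)$. The *$h$-parsing* of a word cuts it into segments by repeatedly removing the longest prefix $v$ with $\mathrm{mn}(v)<h$. The union of two consecutive segments has $\mathrm{mn}\ge h$.

Consider the odd positions $p$ with $M<p\le n-2M$; there are at least $n/4$ of them. Associate with $p$ two words, $y(p,p+M]$ and the reversal of $y(p-M,p]$. The *type* of $p$ records $H(p)$. It also records, for both words and every power of two $1\le h\le M$, the length and the number of ones of each of the first $10R$ segments of the $h$-parsing (of all segments, if there are fewer).

The number of types is at most
$$(4R+1)(M+1)^{40R(1+\log M)}=2^{O(R\log^2R)}.$$
Let $G$ be a largest class of positions of one type. Fix $p^*\in G$ and write $u(s)=H(p^*+s)$. Since $p^*$ is odd, $u(0)\ne0$. So we can choose signs $\sigma^-,\sigma^+$ with
$$\sigma^+\big(H(\mu)-u(\Delta)\big)+\sigma^-u(0)<0.\tag{5}$$
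Let $\lambda$ be the label of the second kind whose first and last symbols have signs $\sigma^-$ and $\sigma^+$.

*Bounding the saving.* Let $x=x_\lambda(S)$, with boundaries $p_1,\dots,p_r\in G$, where $r\le R$. By Lemma 1(a), it suffices to show that every shift sequence has negative total saving. If some $|s_i|>M$, then (2) bounds the total by $2R(R+1)-|s_i|/2<0$. So assume that all $|s_i|\le M$.

Put $e_i=H(p_i+s_i)-u(s_i)$ for $0\le i\le r+1$. Let $v_i$ be the substring of $y$ between $p^*+s_i$ and $p^*+s_{i+1}$, and let $\kappa=\sum_{i=0}^r\mathrm{mn}(v_i)$. We have
$$|s_{i+1}-s_i|-|u(s_{i+1})-u(s_i)|=2\,\mathrm{mn}(v_i).$$
Since the signs of the runs alternate, summing (2) gives
$$\sum_{i=0}^r g_i\le-\kappa+\sum_{i=1}^r\sigma_{i-1}e_i+\tfrac12(\sigma_re_{r+1}-\sigma_0e_0).$$
The last term is negative by (5). It remains to prove that $|e_i|\le\kappa/R$ for $1\le i\le r$.

If $s_i=0$, then $e_i=0$. Suppose that $s_i>0$; the negative case is symmetric. Let $h$ be the least power of two for which the recorded segments to the right of $p^*$ cover $y(p^*,p^*+s_i]$. It exists because the parsing has a single segment when $h>M/2$.

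The positions $p_i$ and $p^*$ have the same type. Hence their recorded segments end at the same offsets, with the same values of $H$. In two corresponding segments, the same symbol occurs fewer than $h$ times. It follows that $|e_i|\le2(h-1)$, which settles the case $h=1$.

If $h>1$, the first $10R$ segments of the $(h/2)$-parsing lie inside $y(p^*,p^*+s_i]$. Joining them in pairs gives $5R$ disjoint substrings with $\mathrm{mn}\ge h/2$. At most $R$ of these contain one of the points $p^*+s_1,\dots,p^*+s_r$ strictly inside. The shifts go from $s_0=0$ to $s_i$, so each of the others is contained in a single $v_j$. Therefore $\kappa\ge4R\cdot h/2=2Rh\ge R|e_i|$. □

**Theorem 3** *The estimates (1) hold.*

*Proof* The upper bounds follow from the proof of Theorem 2, where every string outside $X$ is within $n/2-k$ of $y$.

For the lower bounds, apply Lemma 6 with $R=\lfloor\log n/(2c_0(\log\log n)^2)\rfloor$. Then $|G|\ge\sqrt n$, so at least $\binom{|G|}R/n=2^{\Omega(L(n))}$ strings are farther than $n/2$ from $y$. Flipping any $k$ positions of one such string also shows that $\mathrm{Far}(n,k)\ge\binom nk\ge(n/k)^k$. □

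This is already an unconditional lower bound for algorithms that can only ask whether given strings are witnesses. Suppose that such an algorithm stops after fewer than $\mathrm{Far}(n,k)$ negative answers. Then some string it has not asked about is too far from its output, and that string may be the only witness.

### 4.2 Inapproximability at distance $n/2$

To handle algorithms that inspect the instance, we follow the scheme of Sheldon and Young (2013, Theorem 2.2): discard the candidates far from the output, renumber the rest, and repeat. Here the candidates must be encoded by the strings of Sect. 4.1, because only a tiny fraction of all strings need be far.

**Theorem 4** *Assume ETH. For every $c$ there is $\gamma>0$ such that no algorithm running in time $O(2^{\gamma L(n)}|C|^c)$ finds, for every satisfiable circuit $C$ with $n$ inputs, a string within edit distance $n/2$ of a satisfying assignment. In particular, no polynomial-time algorithm does so.*

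*Proof* Fix $0<\eta\le1/(2c_0)$, and suppose that such an algorithm $A$ exists for $\gamma=\eta^2$. Let $F$ be a 3CNF formula on $N$ variables, with $N$ large. Take the least $n\ge16$ with $\eta L(n)\ge2N$, and set $R=\lfloor\eta\log n/(\log\log n)^2\rfloor$. Then
$$R\log n=(2+o(1))N,\qquad N\le n=2^{o(N)},\qquad \binom{n-1}R>2^N .$$

A set $G$ from Lemma 6 has at least $n^{1-c_0\eta}$ elements. For $t\le R$, the fraction of $t$-subsets of $\{1,\dots,n-1\}$ that lie in $G$ is therefore at least
$$(n^{-c_0\eta}/2)^R\ge n\delta,\qquad\text{where }\delta=2^{-3c_0\eta N}.\tag{6}$$

We maintain a number $U$ and a circuit $\pi$ that maps the candidates $0,\dots,U-1$ to assignments. The invariant is that if $F$ is satisfiable, then some $\pi(w)$ satisfies it. Initially $U=2^N$ and $\pi$ lists all assignments. Put $P_t=(2n+4)\binom{n-1}t$. While $U\ge P_1$, perform the following round.

Take the largest $t\le R$ with $P_t\le U$. Then $t<R$, so $U<P_{t+1}\le nP_t$. Number the pairs $(\lambda,S)$ with $|S|=t$ lexicographically, starting from $0$. Give candidate $w$ the pair numbered $w\bmod P_t$, and call $x_\lambda(S)$ its code.

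Each string is the code of polynomially many candidates, and they can be listed in time polynomial in $n$. Let $C$ accept a string if it is the code of some $w$ for which $\pi(w)$ satisfies $F$. This circuit has size at most $\mathrm{poly}(n)\cdot|\pi|$.

Run $A$ on $C$. If it exceeds its time bound or does not return a string of length at most $2n$, then $F$ is unsatisfiable. Otherwise apply Lemma 6 to its output, obtaining $\lambda$ and $G$. Let $Z$ be the set of candidates $w<P_t$ whose pair has label $\lambda$ and $S\subseteq G$. Their codes are farther than $n/2$ from the output, so discarding $Z$ preserves the invariant. By (6), $|Z|\ge n\delta P_t\ge\delta U$.

The number of elements of $Z$ below a given integer can be computed in time polynomial in $n$: the $t$-subsets of $G$ that precede a given set are counted by a sum of binomial coefficients. By binary search, a circuit of size $\mathrm{poly}(n)$ maps $i$ to the $i$-th remaining candidate. Compose $\pi$ with this circuit and replace $U$ by $U-|Z|$.

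After at most $N/\delta$ rounds we have $U<P_1$, and we test the remaining candidates directly. The circuit $\pi$ grows by an additive $\mathrm{poly}(n)$ in each round, so all circuits have size at most $\mathrm{poly}(n)/\delta$. The total time is
$$2^{\gamma L(n)}\big(\mathrm{poly}(n)/\delta\big)^{c'}=2^{(2\eta+3c_0c'\eta+o(1))N},$$
where $c'$ depends only on $c$. For small enough $\eta$ this contradicts ETH. □

### 4.3 Inapproximability of SAT and Viterbi alignment

Call an integer function $k(n)\le n/4$ *regular* if it is non-decreasing, unbounded, computable in time polynomial in $n$, and satisfies $k(n+1)\le k(n)+1$.

The next proof amplifies one bit of a solution, as do Sheldon and Young (2013) and Fleming et al. (2015). It keeps the rest of the solution within a few edits by the variable-grouping technique of parameterized complexity (Chen et al. 2006).

**Theorem 5** *Assume ETH, and let $k=k(n)$ be regular. Neither CNF-SAT nor two-valued Viterbi3 can be approximated within edit distance $n/2-k$ in time $2^{o(k\log(n/k))}$ times a polynomial in the input size.*

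*Proof* In monotone 1in3SAT one must set exactly one variable of each clause to $1$. Under ETH this problem has no $2^{o(N)}$-time algorithm on $N$ variables, by the sparsification lemma (Impagliazzo et al. 2001) and the linear-size reduction from 3SAT (Schaefer 1978). Let $F$ be an instance.

Put $f(n)=k\log(n/k)$. Regularity gives $\log n=o(f(n))$ and $f(n+1)\le f(n)+O(\log n)$. So the least $n$ with $f(n)\ge10N$ satisfies $f(n)=O(N)$ and $n=2^{o(N)}$. Split the variables as evenly as possible into $q=\lfloor k/8\rfloor\ge k/10$ groups. The groups have at most $q2^{N/q+1}\le n/4$ assignments altogether.

We build an English sentence of $n$ words, divided into halves $b=0,1$. The French sentence consists of a word $*$ and four disjoint sets $U_0,U_1,P_0,P_1$. The set $U_b$ has one word for each group and one for each clause. Half $b$ contains the following words.

1. A *selector* $e$ for each assignment to a group that is consistent with $x_1=b$ and sets no two variables of a clause to $1$. Let $S_e\subseteq U_b$ consist of its group and the clauses it satisfies. The selector has fertility $0$ or $|S_e|$, and may be aligned with words of $S_e\cup P_b$.
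2. One *switch*, which is aligned either with nothing or with all of $\{*\}\cup P_b\cup U_{1-b}$.
3. *Padding words* filling the rest of the half. Each has fertility $0$ or $1$, and may be aligned with words of $P_b$.

The size of $P_b$ is the sum of the non-zero fertilities of the selectors and padding words of half $b$. The permitted fertilities and links have positive probability. All others, including links to the null word, have probability $0$.

In an alignment of positive probability exactly one switch is used, because of the word $*$. Suppose that it is the switch of half $b$. Covering $P_{1-b}$ requires all selectors and padding words of half $1-b$. Covering $U_b$ requires exactly one selector per group in half $b$, and these describe a solution of $F$ with $x_1=b$. No padding word of half $b$ can be used. Conversely, every such solution of $F$ gives an alignment of positive probability.

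Let $z_b$ be the string that is $0$ on half $b$ and $1$ on the other half. The string of fertile words is within $q+2<k$ replacements of $z_b$, so an approximate solution $y$ has $d_E(y,z_b)<n/2$. For strings of equal length, one of which has at most two runs, edit distance equals Hamming distance (Ruth and Lladser 2021, Corollary 3.2). Hence $d_E(z_0,z_1)=n$, and $y$ determines $b$.

If $F$ is satisfiable, this gives a value of $x_1$ that extends to a solution. Repeat for the other variables, keeping only the selectors consistent with earlier choices, and check the final assignment. This solves $F$ in time $2^{o(N)}$.

For CNF-SAT, take one variable per English word. Require that exactly one switch is true. If it is the switch of half $b$, require that:

- all selectors and padding words of half $1-b$ are true;
- the padding words of half $b$ are false;
- each element of $U_b$ lies in $S_e$ for exactly one true selector $e$.

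These conditions form a CNF of size polynomial in $n$ and $N$, with no further variables. Its solutions are the same strings as above. □

Replacing every non-zero number by $1$ does not increase edit distance, so Theorem 5 also holds for the full list of fertilities.

### 4.4 Previous work on structure approximation

Hamming approximation of witnesses was studied by Kumar and Sivakumar (1999) and Feige et al. (2000), using error-correcting codes. Sheldon and Young (2013) proved the bound $n/2-n^\epsilon$ for natural verifiers and passed $n/2$ for the universal one. More recent work passes $n/2$ for 3SAT itself and studies the advantage available to randomized algorithms; see Zabokritskiy (2026) and the references there. For edit distance, the strongest earlier bounds we know are the $n/2-n^\epsilon$ bounds of Kolokolova and Nizamee (2014) and Fleming et al. (2015). By Corollary 1, the two metrics have different NP-hardness thresholds unless ETH fails.

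Sizes of balls under insertions and deletions have been studied mostly for small radii (for example, Bar-Lev et al. 2022). We know of no earlier tight estimate of $\mathrm{Far}(n,k)$.

Two ingredients of Sect. 3 adapt familiar objects. Lemma 3 is a version, with several levels, of a robust positioning sequence (Kumar and Wei 1992; Berkowitz and Kopparty 2016). The table of words in Lemma 2 is a robust form of a separating system (Friedman et al. 1969).

## 5 Conclusions

In this paper we examined how far the $n/2-n^\epsilon$ edit distance bounds can be improved for binary solutions. Assuming ETH, they cannot be extended to $n/2-n^{o(1)}$ as NP-hardness results. As lower bounds against polynomial time, they extend to $n/2-k(n)$ for every regular $k$ in the case of CNF-SAT and Viterbi alignment. For circuits they extend to $n/2$, one edit short of the trivial guarantee.

Two questions remain open. First, when $k$ is between $(\log n)^{1-o(1)}$ and $\log n$, our bounds on $\log\mathrm{Far}(n,k)$ may differ by a factor of up to $O((\log\log n)^2)$. Second, the circuits in Theorem 4 have size superpolynomial in their number of inputs, and converting them to formulas in the usual way adds variables to the witness. We do not know whether distance $n/2$ can be reached in polynomial time for CNF-SAT or for the alignment problems.
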